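# A short proof of the oracle property of the iteratively reweighted adaptive lasso, with a correction of its statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteratively reweighted adaptive lasso of Ziel (2016) estimates high-dimensional time series models with conditionally heteroscedastic errors. The main theorem on this estimator asserts sign consistency and asymptotic normality of every iterate. It is shown that the theorem is false as printed, and a corrected version is derived from one identity for the score and one elementary martingale lemma. The corrected version covers all iterates, a growing number of relevant parameters, and both tail regimes. For each added assumption, an example shows that it cannot be deleted. An application to AR-ARCH models is discussed.

## 1. Introduction

The lasso of Tibshirani (1996) and the adaptive lasso of Zou (2006) are standard tools for selecting lags and covariates in large time series models, see e.g. Medeiros and Mendes (2012) and Kock and Callot (2015). If the error variance changes over time, weighting the observations improves precision. Wagener and Dette (2013) established this for the adaptive lasso in heteroscedastic regression. Ziel (2016) carried the idea over to time series by alternating between a weighted lasso fit and a volatility fit. Liao and Wang (2022) treat an elastic net version, and Alami Chentoufi (2025) studies a related two-step estimator.

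The proof of Theorem 1 in Ziel (2016) follows Wagener and Dette (2013) and Huang et al. (2008). It bounds four exceptional events, splits two of them further, and uses Orlicz norms and expansions of inverse Gramians. Asymptotic normality then requires another decomposition.

We give a shorter argument. We subtract from the estimation error a martingale that cancels the leading part of the score on the relevant coordinates. This leaves one linear identity. Its relevant rows give the signs and the limit law, and its other rows show that the irrelevant parameters are estimated as zero.

**The printed statement is false, so it cannot be proved verbatim.** One assumption has a reversed inequality, the variance of the first iterate is wrong, and the original proof uses properties that do not follow from the assumptions. We prove both conclusions for every iterate, with the corrected variance, after adding the missing hypotheses. None of these can be deleted, although we do not claim that they have the weakest possible form. Under exponential tails the proof needs less than the printed rate conditions. Under heavy tails one rate has to be added.

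The ingredients have known origins. Solving the lasso on the true support and then checking optimality is the primal-dual witness method of Wainwright (2009), which Hermann and Holzmann (2020) use for a heteroscedastic adaptive lasso. Our stability condition on the Gramian is a version of that of Lai and Wei (1982) for growing dimension. Linearising estimated weights is classical, see Carroll and Ruppert (1982) and Wagener and Dette (2013). The lemma uses the usual stopped exponential martingale, as in Freedman (1975). Our contribution is the reduction to one identity, the corrected statement and the examples.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the theorem, Section 5 applies it to AR-ARCH type models, and Section 6 contains the counterexamples. Section 7 concludes. The complete proof is in the appendix and does not depend on Sections 5 and 6.

## 2. The time series model

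Consider
$$Y_t=\sum_{j\ge1}X_{j,t}\beta_j^0+\varepsilon_t,\qquad \varepsilon_t=\sigma_tZ_t,\qquad \sum_{j\ge 1}|\beta^0_j|<\infty .$$
The $Z_t$ are i.i.d. with mean 0 and variance 1, and $\varepsilon_t$ is uncorrelated with the covariates $X_{j,t}$. The volatility $\sigma_t=g(\alpha^0;L_t)>0$ depends on a parameter $\alpha^0$ and on covariates $L_t$. Lags of $Y_t$ may occur among the $X_{j,t}$, and lags of $\varepsilon_t$ and $\sigma_t$ may occur in $L_t$.

We observe $t=1,\dots,n$ and fit the first $p=p_n$ coefficients, collected in $\beta^0$. The index $n$ is suppressed from now on. In vector form,
$$Y=X\beta^0+\varepsilon+\rho,$$
where $X$ is the $n\times p$ design with columns $X_j$, and $\rho_t=\sum_{j>p}X_{j,t}\beta_j^0$ is the truncation error.

Let $S$ be the support of $\beta^0$, let $q=|S|\ge1$, and let $b=\min_{j\in S}|\beta_j^0|$. The matrix of relevant columns is $X_S$, and its rows are $x_t'$. For a vector or a $p\times q$ matrix, a subscript $S$ or $j$ selects rows. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We write "w.h.p." for "with probability tending to one".

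## 3. The estimation algorithm

Fix $\lambda>0$, $\tau\ge0$ and an initial estimator $\beta_{\rm init}$. Put $v_j=|\beta_{{\rm init},j}|^{-\tau}$, where $v_j=\infty$ forces $\beta_j=0$. Start with weights $\hat\omega_t=1$, and repeat for $k=1,2,\dots$:

1. Let $\beta^{[k]}$ minimise
$$Q(\beta)=\sum_{t=1}^n\hat\omega_t\,(Y-X\beta)_t^2+\lambda\sum_{j=1}^pv_j|\beta_j|.$$
2. Compute the volatilities $\hat\sigma_t(\beta^{[k]})$ from plug-in estimators $\hat\alpha(\beta^{[k]})$ and $\hat L_t(\beta^{[k]})$, and set $\hat\omega_t=\hat\sigma_t(\beta^{[k]})^{-2}$.

For a fixed $k$, let $\hat\Omega$ be the diagonal matrix of the weights used to compute $\beta^{[k]}$. Its target is $\Omega=\operatorname{diag}(\omega_t)$, where
$$\omega_t=1\ \text{ if }k=1,\qquad \omega_t=\sigma_t^{-2}\ \text{ if }k\ge2 .$$
We use the Gramians
$$G=\frac1nX'\Omega X_S,\qquad \hat G=\frac1nX'\hat\Omega X_S,\qquad V=\frac1n\sum_{t=1}^n\omega_t^2\sigma_t^2x_tx_t'.$$
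For $k=1$ we have $\hat\Omega=\Omega$, and for $k\ge2$ we have $V=G_S$.

## 4. Asymptotics of the estimator

These are the assumptions of Ziel (2016), with their original letters.

- **(a)** The processes $Y_t,Z_t,X_{j,t},\sigma_t$ are jointly weakly stationary, and all but $\sigma_t$ are centred.
- **(b)** $\mathbb E X_{j,t}^2=1$.
- **(c)** $\max_t\|x_t\|=O_P(\vartheta\sqrt q)$.
- **(d)** For a constant $C$, $\max_{j\in S}v_j\le C/b$ w.h.p.
- **(e)** For a sequence $r\to\infty$, $\min_{j\notin S}v_j\ge r$ w.h.p.
- **(f)** W.h.p. the eigenvalues of $n^{-1}\sum_tx_tx_t'$ lie between two positive constants, and those of $n^{-1}\sum_t\sigma_t^{-2}x_tx_t'$ exceed a positive constant.
- **(g)** $\hat\sigma_t(\beta)>\sigma_{\min}>0$ for large $n$, all $t$, and all $\beta$ near $\beta^0$.
- **(h)** $\mathbb E\sigma_t^4<\infty$.
- **(i)** The estimators $\hat\alpha$ and $\hat L_t$ are consistent, and $|\hat\sigma_t(\beta^0)^{-2}-\sigma_t^{-2}|=O_P(h/\sqrt n)$ with $h/\sqrt n\to0$.
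- **(j)** The following eight sequences tend to zero:
$$\frac{\log(n)^{1\{d=1\}}\log(q)^{1/d}}{\sqrt n\,b},\qquad \frac h{\sqrt n\,b},\qquad\frac{\lambda\sqrt q}{nb^{3/2}},\qquad\frac{\sqrt n\log(n)^{1\{d=1\}}\log(p-q)^{1/d}}{\lambda r},$$
$$\frac{h\sqrt n}{\lambda r},\qquad\frac{\lambda\sqrt q}{\sqrt b},\qquad\frac{\vartheta\sqrt q}{\sqrt n},\qquad\frac{h\sqrt q}{\sqrt n}.$$
- **(k)** $P(|\varepsilon_t|>x)\le C_1\exp(-C_2x^d)$ for positive constants $C_1,C_2$ and some $1\le d\le2$.
- **(k′)** $\sqrt{n(p-q)}/(\lambda r)\to0$.

Two evident slips have been corrected here: the printed (a) also centres the positive process $\sigma_t$, and the printed (e) has the opposite inequality. We read $\log m$ as $1+\log m$, which matters only for $m=1$. Conditions on irrelevant coordinates are void if $p=q$.

We add the following assumptions.

- **(A1)** There is a filtration $(\mathcal F_t)_{t\ge0}$ for which $X_{j,t}$ and $\sigma_t$ are predictable, i.e. $\mathcal F_{t-1}$-measurable, while $Z_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.
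- **(A2)** $h\|\rho\|+\|X_S'\Omega\rho\|=o_P(\sqrt n)$ and $\max_{j\notin S}|X_j'\Omega\rho|=o_P(\lambda r)$.
- **(A3)** $\max_{j\le p}\|X_j\|=O_P(\sqrt n)$.
- **(A4)** There is an $\mathcal F_0$-measurable $p\times q$ matrix $K$, with $K_S$ symmetric positive definite and $\max_{j\notin S}\|K_j\|=O_P(1)$, such that
$$\sqrt q\,\|G_S-K_S\|=o_P(1),\qquad \sqrt q\max_{j\notin S}\|G_j-K_j\|=o_P(\lambda r/\sqrt n).$$
- **(A5)** (For $k=1$.) The bounds (c) and (A3) also hold for the covariates $\sigma_tX_{j,t}$. Moreover, $\|V\|=O_P(1)$, and $\|V-\bar V\|=o_P(1)$ for an $\mathcal F_0$-measurable positive definite $\bar V$.
- **(A6)** (For $k\ge2$.) $\max_t|\hat\omega_t-\omega_t|=O_P(h/\sqrt n)$.
- **(A7)** (For $k\ge2$.) $\hat\omega_t-\omega_t=D_t'\zeta+e_t$ with predictable vectors $D_t$ of any finite dimension, where
$$\sum_t\sigma_t^2\|x_t\|^2\|D_t\|^2=O_P(nq),\qquad\|\zeta\|=O_P(h/\sqrt n),\qquad\max_t|e_t|=o_P(n^{-1/2}).$$
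The quantities $\zeta$ and $e_t$ may depend on the whole sample.
- **(A8)** (With (k′).) $\sqrt q/(\sqrt n\,b)\to0$.

Most of these make steps of the original proof explicit. That proof uses (A3) and (A6) as they stand. It also uses $\|\rho\|\to0$, which implies (A2). Assumption (A2) is trivial once all non-zero coefficients are fitted, but it is a real restriction for AR($\infty$) models. Assumption (A5) concerns the first iterate, whose proof is omitted there. Assumption (A8) repairs a Chebyshev bound in which a factor $q$ is lost.

Assumptions (A1), (A4) and (A7) replace the steps that treat the design and the fitted weights as independent of the innovations. If the covariates and volatilities are in fact independent of $(Z_t)$, we may put them into $\mathcal F_0$, and (A4) holds with $K=G$ w.h.p. If instead $S$ is fixed and $(x_t,\sigma_t)$ is strictly stationary and ergodic, (A4) holds with $K_S=\mathbb EG_S$ and $K_j=0$ for $j\notin S$. Section 5 derives (A6) and (A7) from smoothness of the volatility model.

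**Theorem 1.** *Fix $k\ge1$. Assume (a)–(j), and either (k), or (k′) with (A8). Assume (A1)–(A4), together with (A5) if $k=1$ and (A6) if $k\ge2$. Then $\beta^{[k]}$ is unique w.h.p., $\|\beta^{[k]}-\beta^0\|=O_P(\sqrt{q/n}+h/\sqrt n)$, and*
$$P\big(\operatorname{sign}\beta^{[k]}=\operatorname{sign}\beta^0\big)\to1.$$
*If $k=1$, or if (A7) also holds, then $\|\beta^{[k]}-\beta^0\|=O_P(\sqrt{q/n})$, and for non-random unit vectors $\xi\in\mathbb R^q$,*
$$\frac{\sqrt n}{s(k)}\,\xi'\big(\beta_S^{[k]}-\beta_S^0\big)\to N(0,1)\quad\text{in distribution},\qquad s^2(k)=\xi'G_S^{-1}VG_S^{-1}\xi .$$

For $k\ge2$ we get $s^2(k)=\xi'G_S^{-1}\xi$, the variance stated in Ziel (2016). For $k=1$ the sandwich form cannot be simplified in this way.

Put $\ell(m)=(1+\log m)^{1/d}$ under (k), and $\ell(m)=\sqrt m$ otherwise. The proof uses (j), (k′) and (A8) only through
$$\frac{\ell(q)+h}{\sqrt n\,b}\to0,\qquad\frac{\sqrt n\,(\ell(p-q)+h)}{\lambda r}\to0,\qquad\frac{\lambda\sqrt q}{\sqrt n\,b}\to0,\qquad\frac{(\vartheta+h)\sqrt q}{\sqrt n}\to0. \tag{1}$$
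The square of the third sequence in (1) is the product of the third and sixth sequences in (j). The other three limits are immediate. In particular, the factor $\log n$ for $d=1$ is unnecessary. Also, (1) permits $\lambda\to\infty$, whereas (j) forces $\lambda\to0$.

## 5. Application to AR-ARCH type models

Assumptions (A6) and (A7) involve the previous iterate. For smooth volatility models they pass from each iteration to the next.

**Proposition 1.** *Let $h\ge1$, and let the assumptions of Theorem 1 other than (A6) and (A7) hold for $k=1$ and $k=2$. For $\beta$ supported on $S$, suppose that $\hat\sigma_t(\beta)^{-2}=\varphi_t(\hat\alpha(\beta),\beta_S)$. Here $\varphi_t$ is a predictable random function that is twice continuously differentiable on a ball $B$ of fixed radius around $\theta^0=(\alpha^0,\beta_S^0)$, with*
$$\varphi_t(\theta^0)=\sigma_t^{-2},\qquad\max_t\sigma_t\|\nabla\varphi_t(\theta^0)\|=O_P(h/\sqrt q),\qquad\max_t\sup_B\|\nabla^2\varphi_t\|=o_P(\sqrt n/q).$$
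*Suppose also that $\|\hat\alpha(\hat\beta)-\alpha^0\|=O_P(\sqrt{q/n})$ for every sign consistent $\hat\beta$ with $\|\hat\beta-\beta^0\|=O_P(\sqrt{q/n})$. Then all conclusions of Theorem 1 hold for every $k\ge1$.*

*Proof.* They hold for $k=1$. If they hold for $k-1$, then $\theta=(\hat\alpha(\beta^{[k-1]}),\beta^{[k-1]}_S)$ is within $O_P(\sqrt{q/n})=o_P(1)$ of $\theta^0$. Taylor's formula gives (A6) and (A7) for $k$, with
$$D_t=\frac{\sqrt q}h\nabla\varphi_t(\theta^0),\qquad\zeta=\frac h{\sqrt q}(\theta-\theta^0),\qquad\max_t|e_t|=o_P(\sqrt n/q)\,O_P(q/n).$$
Here we use $\sum_t\|x_t\|^2=O_P(nq)$, which follows from (f). ∎

For instance, take a strictly stationary AR-ARCH model of fixed true orders, with finite fourth moments, positive ARCH coefficients and observed starting values. Then $\varphi_t=1/H_t$ with
$$H_t=\alpha_0+\sum_{i=1}^l\alpha_i(Y_{t-i}-x_{t-i}'\beta_S)^2.$$
Put $M=1+\max_{t\le n,\,i\le l}\|x_{t-i}\|$, which is $o_P(n^{1/4})$. On a small ball, $H_t$ is bounded away from zero, $\|\nabla H_t\|\le CMH_t$ and $\|\nabla^2H_t\|\le CM^2H_t$. Hence $\sigma_t\|\nabla\varphi_t(\theta^0)\|\le C'M$ and $\|\nabla^2\varphi_t\|\le C'M^2$. The derivative conditions therefore hold with $h=n^{1/4}$. The rate of $\hat\alpha$ remains a requirement on the chosen volatility estimator.

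## 6. Counterexamples

All examples modify the following baseline. Let $\sigma_t=1$, fitted exactly, and let $Z_t\sim N(0,1)$. Let the $X_{j,t}$ be independent random signs, independent of $(Z_t)$. Take $\beta^0=(1,0,\dots,0)'$, $p=n$, $\lambda=n^{-2}$, $r=n^4$ and $h=\tau=1$. Put $\eta_t=X_{1,t}Z_t$.

Let $\beta_{\rm init}$ equal $\beta^0$ on $S$ and $1/r$ elsewhere. Then (e) holds in both its printed and its corrected form.

We use two consequences of the optimality conditions for $Q$. First, when $\lambda r=n^2$, the irrelevant coordinates vanish w.h.p., because their scores are $O_P(n)$. The estimator is then weighted least squares on $S$, up to $o_P(n^{-1/2})$. Second, with unit weights and $S=\{1\}$, correct signs require
$$|X_j'(Y-X_1\beta_1^{[k]})|\le\lambda v_j/2\qquad\text{for all } j\ge2.\tag{2}$$

Each example for (A1)–(A8) satisfies all the other hypotheses of the assertion that it refutes.

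**The printed (e).** It allows $\tau=0$. Then (2) fails w.h.p. for $j=2$, since its left side has exact order $\sqrt n$. So sign consistency fails.

**The printed variance for $k=1$.** Take $\sigma_t=2$. With the printed normalisation $s^2(1)=\xi'G_S^{-1}\xi=1$, the limit is $N(0,4)$.

**Without (A1).** Take $X_{1,t}=(Z_t^2-1)/\sqrt2$, which is uncorrelated with $Z_t$, and $\vartheta=\log n$. Assumption (A4) holds with $K=(1,0,\dots,0)'$. Since $\mathbb EX_{1,t}^2Z_t^2=5$, the limit is $N(0,5)$.

**Without (A2).** Let the covariates be Gaussian and independent over time, with $\operatorname{Cov}(X_{i,t},X_{j,t})=2^{-|i-j|}$. Take $\beta_j^0=2^{-j}$, $p=q=\lfloor\frac14\log_2n\rfloor$ and $\vartheta=\log n$, so that $b\asymp n^{-1/4}$. Then $\rho_t$ equals $bX_{p,t}/3$ plus a centred term of variance $O(b^2)$ that is independent of the design. Hence $\sqrt n(\beta_p^{[k]}-\beta_p^0)=\sqrt n\,b/3+O_P(1)$, which diverges.

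**Without (A3).** For $j\ge2$, multiply the whole process $(X_{j,t})_t$ by an independent variable that equals $\sqrt j$ with probability $1/j$ and is zero otherwise. Choose $r$ so that $\lambda r=n^{3/4}$. Assumption (A4) holds with $K=G$, since $\mathbb E\sum_{j\ge2}G_j^2\le1$. With probability at least $1/2$, some column with $n/2<j\le n$ is non-zero. For the last such column, the left side of (2) has exact order $n$. So sign consistency fails.

**Without (A4).** For $N=3!,4!,\dots$ and $N/2<t\le N$, put
$$A_t=\big(1+\tfrac12\operatorname{sign}(\eta_1+\dots+\eta_{N/2})\big)^{1/2},$$
and put $A_t=1$ for all other $t$. Multiply $X_{1,t}$ by the predictable factor $A_t$. The original signs are independent of $(\eta_t)$, and $\mathbb EA_t^2=1$, so the covariates and innovations remain jointly white noise. Along $n=N$, the normalised error tends to
$$\frac{W_1+AW_2}{\sqrt{1+A^2}},\qquad A=\big(1+\tfrac12\operatorname{sign}W_1\big)^{1/2},$$
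with independent standard normal $W_1,W_2$. This limit has negative mean.

**Without (A5).** Let the $X_{2,t}$ be independent standardised Student variables with $5/2$ degrees of freedom, and let $\sigma_t=1+|X_{2,t}|^{1/2}$. Take $p=\lceil\log n\rceil$ and $\lambda r=n^{5/9}$, so that (h), (k′) and (A8) hold. Given the design, $X_2'\varepsilon$ is Gaussian with standard deviation at least $\max_t|X_{2,t}|^{3/2}$, which has exact order $n^{3/5}$. Fitting the first coefficient changes this score only by $O_P(1)$. Thus (2) fails w.h.p. for $k=1$.

In the next two examples, take $g(\alpha;L)=L^{-1/2}$ and $L_t=1$, and let $\hat L_t$ be the stated weight.

**Without (A6).** Assumption (i) restricts the fit only at $\beta^0$. Keep the fit exact there. For $\beta\ne\beta^0$, use the weight $1$ if $X_{1,t}Y_t<0$ and the weight $1/n$ otherwise. Then $\beta_1^{[2]}$ tends to $\mathbb E(X_{1,t}Y_t\mid X_{1,t}Y_t<0)$, which has the wrong sign.

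**Without (A7).** For every $\beta$, use the weight
$$1+n^{-1/2}\operatorname{sign}(X_{1,t}Y_t-1)=1+n^{-1/2}\operatorname{sign}\eta_t .$$
Its error is $n^{-1/2}$, uniformly in $t$ and $\beta$. Nevertheless, for all $k\ge2$,
$$\sqrt n(\beta_1^{[k]}-1)=\frac1{\sqrt n}\sum_t\eta_t+\frac1n\sum_t|\eta_t|+o_P(1)\to N\big(\sqrt{2/\pi},1\big).$$

**Without (A8).** Let $Z_t$ be standardised Student with 3 degrees of freedom. Draw independent $J_t$ with $P(J_t=j)=1/(j(j+1))$, and multiply $X_{j,t}$ by $\sqrt{j(j+1)}\,1\{J_t=j\}$. Take $\beta_j^0=j^{-7/5}$, $p=q=\lfloor n^{1/3}\rfloor$ and $\vartheta=\sqrt q$. Then $b\asymp n^{-7/15}$ and (j) holds. Moreover, $X_S'\rho=0$, and $G_S$ is diagonal with $\|G_S-I\|=o_P(1)$ by the binomial Chernoff bound.

The event $\{q/2<J_t\le q,\ |Z_t|>n^{2/9}\}$ has probability of order $1/n$. So it occurs for some $t\le n$ with probability bounded away from zero. That observation contributes a term of order $n^{-4/9}\gg\beta^0_{J_t}$ to the least squares error in coordinate $J_t$. By symmetry of the innovations, this least squares coordinate is negative with conditional probability at least $1/4$. For a diagonal Gramian the lasso soft-thresholds least squares, so sign consistency fails.

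## 7. Summary and conclusion

Once the hypotheses are corrected, sign consistency and asymptotic normality of all iterates follow from a single identity for the score. The examples show that weak stationarity and a convergence rate for the volatilities are not sufficient. In particular, a uniform rate for the fitted weights is enough for selection, but the limit law also depends on how their errors are related to the innovations.

## 8. Appendix

By (g) and (i), $\sigma_t\ge\sigma_{\min}$ almost surely. By (a) and (A1), $\|\varepsilon\|=O_P(\sqrt n)$.

We quote the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). It states that the row sums of a square integrable martingale difference array tend to $N(0,1)$ if, in probability, the sums of conditional variances tend to 1 and the conditional Lindeberg sums tend to 0.

**Lemma 1.** *Under (A1), let $M_j=\sum_{t\le n}a_{j,t}Z_t$ and $T_j=\sum_{t\le n}a_{j,t}^2$ for $j\le m$. The coefficients are predictable, and they and $m$ may depend on $n$.*

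1. *If $\sum_jT_j=O_P(c_n^2)$ for positive constants $c_n$, then $\|M\|=O_P(c_n)$.*
2. *If $\max_jT_j=O_P(1)$, then $\max_j|M_j|=O_P(\ell(m))$.*
3. *If $T_1\to1$ and $\max_t|a_{1,t}|\to0$ in probability, then $M_1\to N(0,1)$ in distribution.*

*Proof.* Replace the coefficients by zero from the first time at which the relevant running sum of squares would exceed a large multiple of its assumed order. This keeps them predictable, and changes $M$ only on an event of arbitrarily small probability. So we may assume that the bounds on the $T_j$ hold surely.

Part 1 then follows from $\mathbb E\|M\|^2=\mathbb E\sum_jT_j$. For part 3, the Lindeberg sum at level $\delta$ is at most $T_1\chi(\delta/\max_t|a_{1,t}|)$, where $\chi(y)=\mathbb EZ_1^21\{|Z_1|>y\}\to0$ as $y\to\infty$.

For $\ell(m)=\sqrt m$, part 2 follows from part 1. Under (k), rescale so that all $T_j\le1$. Since $|Z_t|\le|\varepsilon_t|/\sigma_{\min}$, we have $\mathbb E\exp(2c|Z_1|^d)<\infty$ for some $c\in(0,1]$. As $Z_1$ is centred, $\psi(y)=\log\mathbb Ee^{yZ_1}$ is at most $Cy^2$ for $|y|\le c$. If $d>1$, Young's inequality also gives $\psi(y)\le C|y|^{d/(d-1)}$ for $|y|\ge c$, and here $d/(d-1)\ge2$.

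Put $L=1+\log m$ and $y=cL^{1-1/d}$. These bounds give $\psi(ya)\le CLa^2$ for $|a|\le1$. By successive conditioning, $\exp(\pm yM_j-\sum_t\psi(\pm ya_{j,t}))$ has mean one, so $\mathbb Ee^{\pm yM_j}\le e^{CL}$. For $x>C+1$, Markov's inequality yields
$$P\big(\max_j|M_j|>xL^{1/d}/c\big)\le2m\,e^{(C-x)L}\le2e^{C+1-x}.\qquad∎$$

*Proof of Theorem 1.* For every $k$, the $\omega_t$ are bounded and $\|\hat\Omega-\Omega\|=O_P(h/\sqrt n)=o_P(1)$. By (f) and (A3),
$$\|X_S\|+\max_j\|X_j\|=O_P(\sqrt n).\tag{3}$$
Thus $\max_j\|\hat G_j\|=O_P(1)$. Both $\hat G_S$ and $K_S$ are within $o_P(1)$ of $G_S$, so by (f) their inverses have norm $O_P(1)$.

**The identity.** Put $z=X'\Omega\varepsilon/\sqrt n$ and $u=K_S^{-1}z_S$. Since $K$ is $\mathcal F_0$-measurable, the coordinates of $u$ and of $z-Ku$ are sums as in Lemma 1. The sum of squared coefficients of $z_j$ is $n^{-1}\sum_t\omega_t^2\sigma_t^2X_{j,t}^2$, and that of $\gamma'z_S$ is $\gamma'V\gamma$. The former, uniformly in $j$, and $\|V\|$ are $O_P(1)$. This follows from (A5) for $k=1$ and from (3) for $k\ge2$. Hence Lemma 1 gives
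$$\|u\|=O_P(\sqrt q),\qquad\|u\|_\infty=O_P(\ell(q)),\qquad\max_{j\notin S}|z_j-K_ju|=O_P(\ell(p-q)).\tag{4}$$

Let $\tilde\beta$ minimise $Q$ among the vectors supported on $S$. Define $\Delta$ and the score $U$ by
$$\sqrt n(\tilde\beta_S-\beta_S^0)=u+\Delta,\qquad U=X'\hat\Omega(Y-X\tilde\beta)/\sqrt n .$$
Substituting $Y-X\tilde\beta=\varepsilon+\rho-X_S(u+\Delta)/\sqrt n$ gives
$$U=(z-Ku)+w-\hat G\Delta+R,\tag{5}$$
where
$$w=X'(\hat\Omega-\Omega)\varepsilon/\sqrt n,\qquad R=(K-\hat G)u+X'\hat\Omega\rho/\sqrt n .$$
We claim that
$$\|w_S\|+\|w\|_\infty=O_P(h),\qquad\|R_S\|=o_P(1),\qquad\max_{j\notin S}|R_j|=o_P(\lambda r/\sqrt n).\tag{6}$$
The first bound follows from (3) and $\|\varepsilon\|=O_P(\sqrt n)$. With $G,\Omega$ in place of $\hat G,\hat\Omega$, the bounds on $R$ follow from (A2), (A4) and (4). Restoring the hats adds $X'f/\sqrt n$, where $f=(\hat\Omega-\Omega)(\rho-X_Su/\sqrt n)$. By (A2) and (1), $\|f\|=O_P(h/\sqrt n)(\|\rho\|+\sqrt q)=o_P(1)$. Together with (3) and $\lambda r/\sqrt n\to\infty$, this proves (6).

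**Sign consistency.** Optimality of $\tilde\beta$ means that $2\sqrt n\,U_j$ is a subgradient of $\lambda v_j|\cdot|$ at $\tilde\beta_j$ for each $j\in S$. By (d) and (1), it follows that $\|U_S\|=O_P(\lambda\sqrt q/(\sqrt n\,b))=o_P(1)$. Since $(z-Ku)_S=0$, the rows of (5) in $S$ give, in Euclidean norm,
$$\Delta=\hat G_S^{-1}w_S+o_P(1)=O_P(h)+o_P(1).\tag{7}$$
Hence $\|u+\Delta\|_\infty=O_P(\ell(q)+h)=o_P(\sqrt n\,b)$, and $\tilde\beta$ has the signs of $\beta^0$ w.h.p. The other rows of (5) give
$$\max_{j\notin S}|U_j|=O_P(\ell(p-q)+h)+o_P(\lambda r/\sqrt n)=o_P(\lambda r/\sqrt n).$$
By (e), w.h.p. $2\sqrt n|U_j|<\lambda v_j$ for all $j\notin S$. Expanding the square and using the subgradients on $S$, we obtain w.h.p., for all $\delta\ne0$,
$$Q(\tilde\beta+\delta)-Q(\tilde\beta)\ge\delta'X'\hat\Omega X\delta+\sum_{j\notin S}\big(\lambda v_j-2\sqrt n|U_j|\big)|\delta_j|>0 .$$
Indeed, the sum is positive unless $\delta$ is supported on $S$, and in that case the first term is $n\delta_S'\hat G_S\delta_S>0$. So w.h.p. $\beta^{[k]}$ is unique and equals $\tilde\beta$. The first rate in the theorem follows from (4) and (7).

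**Asymptotic normality.** If $k=1$, then $w=0$. Otherwise (A7) gives
$$\sqrt n\,w_S=\Big(\sum_t\sigma_tx_tD_t'Z_t\Big)\zeta+\sum_tx_te_t\varepsilon_t .$$
By part 1 of Lemma 1, the matrix in brackets has Frobenius norm $O_P(\sqrt{nq})$. The last sum has norm at most $\|X_S\|\,\|\varepsilon\|\max_t|e_t|=o_P(\sqrt n)$. Thus $\|w_S\|=O_P(h\sqrt{q/n})+o_P(1)=o_P(1)$. In both cases (7) gives $\|\Delta\|=o_P(1)$, and the second rate follows from (4).

It remains to treat $\xi'u$. Put $\gamma=K_S^{-1}\xi$ and $\bar s^2=\gamma'\bar V\gamma$, where $\bar V=K_S$ if $k\ge2$. Both are $\mathcal F_0$-measurable. By (A4), and by (A5) if $k=1$, the numbers $\bar s^2$, $\gamma'V\gamma$ and $s^2(k)$ differ by $o_P(1)$. Moreover, $V\succeq\min(1,\sigma_{\min}^2)G_S$ gives $s^2(k)\ge\min(1,\sigma_{\min}^2)/\|G_S\|$, which is bounded away from zero w.h.p. So the ratios of these three numbers tend to one in probability. Now
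$$\xi'u/\bar s=\sum_ta_tZ_t,\qquad a_t=\frac{\omega_t\sigma_t\,\gamma'x_t}{\sqrt n\,\bar s}.$$
The $a_t$ are predictable, and $\sum_ta_t^2=\gamma'V\gamma/\bar s^2\to1$ in probability. By (c), or by (A5) if $k=1$, we have $\max_t|a_t|=O_P(\vartheta\sqrt{q/n})=o_P(1)$. Part 3 of Lemma 1 and Slutsky's theorem complete the proof. ∎
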